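# Threshold for Superexponential Decay of the Infeasibility Probability in the Ising Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p_N$ be the probability that the Ising perceptron with $N$ spins, $\lfloor\alpha N\rfloor$ Gaussian patterns and margin $\kappa$ has no solution. Nakajima's comparison of this model with multi-label classification rests on a bound $p_N\le e^{-cN}$ below capacity. We determine when the speed in this bound can be improved, and by how much. There is an explicit density $\alpha_b(\kappa)$, positive exactly when $\kappa<0$, such that $p_N\ge e^{-CN}$ for $\alpha>\alpha_b(\kappa)$, whereas $p_N=N^{-(1+o(1))N}$ for $0<\alpha<\alpha_b(\kappa)$. For every $\kappa<0$, this transition lies strictly inside the feasible phase, and $\alpha_b(\kappa)$ is the exact capacity of the model with empirically centered patterns. The main analytic step is an inequality for the inverse Mills ratio, which makes a weighted second moment argument sharp at every negative margin.

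## 1. Setup and main results

Let $g^1,\dots,g^M$ be independent $\mathcal N(0,I_N)$ vectors, where $M=\lfloor\alpha N\rfloor$ and $\alpha>0$. For $\kappa\in\mathbb R$, put
$$
\mathcal S^{(\kappa)}:=\Big\{\sigma\in\{-1,1\}^N:\ \frac{\langle g^m,\sigma\rangle}{\sqrt N}\ge\kappa\ \text{ for all }m\le M\Big\},
\qquad
p_N(\alpha,\kappa):=\mathbb P(\mathcal S^{(\kappa)}=\emptyset).
$$
Throughout, $Z$ is a standard normal variable with density $\phi$, distribution function $\Phi$ and tail $\overline\Phi=1-\Phi$. Write
$$
E(u):=\frac{\phi(u)}{\overline\Phi(u)},\qquad d(u):=E(u)-u .
$$
The function $d$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. For $\kappa<0$, let $u_\kappa$ solve $d(u_\kappa)=-\kappa$, and define
$$
K(\kappa):=-\log\overline\Phi(u_\kappa)-\tfrac12E(u_\kappa)^2,
\qquad
\alpha_b(\kappa):=\frac{\log2}{K(\kappa)} .
$$
On $(-\infty,0)$, the function $\alpha_b$ decreases continuously from $\infty$ to $0$ (Lemma 6). For example, $\alpha_b(-\sqrt{2/\pi})=\log 2/(\log2-1/\pi)\approx1.849$. For $\kappa\ge0$ we set $\alpha_b(\kappa):=0$.

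**Theorem 1.** *Fix $\kappa\in\mathbb R$ and $\alpha>\alpha_b(\kappa)$. Let $\kappa_\alpha<0$ solve $\alpha_b(\kappa_\alpha)=\alpha$. Then*
$$
\liminf_{N\to\infty}\frac1N\log p_N(\alpha,\kappa)\ \ge\ \log\mathbb P\big(|Z|\le\sqrt\alpha\,(\kappa-\kappa_\alpha)\big)>-\infty .
$$

**Theorem 2.** *Fix $\kappa<0$ and $\alpha\in(0,\alpha_b(\kappa))$. There is $C=C(\alpha,\kappa)$ such that, for all large $N$,*
$$
e^{-CN}N^{-N}\ \le\ p_N(\alpha,\kappa)\ \le\ (\log N)^{CN}N^{-N}.
$$

The change of speed occurs strictly before feasibility is lost.

**Theorem 3.** *Fix $\kappa<0$. There is $\alpha_1>\alpha_b(\kappa)$ with the following property. For each $\alpha\in(\alpha_b(\kappa),\alpha_1]$ there are $c,C>0$ such that $e^{-CN}\le p_N(\alpha,\kappa)\le e^{-cN}$ for all large $N$.*

Let $\bar g:=M^{-1}\sum_m g^m$, and let $\mathcal S_\circ^{(\kappa)}$ be the feasible set for the centered patterns $g^m-\bar g$.

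**Corollary 4.** *Fix $\kappa<0$. Then $\mathbb P(\mathcal S_\circ^{(\kappa)}\neq\emptyset)$ tends to $1$ if $\alpha<\alpha_b(\kappa)$, and to $0$ if $\alpha>\alpha_b(\kappa)$.*

We do not determine the speed at $\alpha=\alpha_b(\kappa)$, or the exact exponential rate above it.

## 2. Motivation and related research

### 2.1 The exponential bound and multi-label classification

Nakajima [1] proved uniqueness of the replica-symmetric saddle point for $\kappa\ge0$. Section 2.5 of that paper also considers a network with $L$ outputs. Given independent uniform labels $y^m_l\in\{-1,1\}$, let $\mathcal E$ be the event that, for some $l\le L$, no $\sigma\in\{-1,1\}^N$ satisfies $y^m_l\langle g^m,\sigma\rangle\ge\kappa\sqrt N$ for all $m$. Under the hypothesis that $p_N\le e^{-cN}$ below the threshold [1, (8)], it is deduced there that the threshold is unchanged when $\log L=o(N)$.

Theorem 1 shows that for $\kappa\ge0$ the speed $N$ in this hypothesis cannot be improved at any density. For $\kappa<0$ and $\alpha<\alpha_b(\kappa)$, the improvement is large enough to remove the restriction on $L$.

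**Corollary 5.** *If $\kappa<0$ and $0<\alpha<\alpha_b(\kappa)$, then $\log\mathbb P(\mathcal E)=-N\log N+O(N\log\log N)$, uniformly in $L\ge1$.*

Indeed, each of the $2^M$ labelings of the patterns is infeasible with probability $p_N$. Hence $p_N\le\mathbb P(\mathcal E)\le2^Mp_N$, and Theorem 2 applies.

### 2.2 Sharp thresholds and capacity results

Krauth and Mézard [2] predicted the capacity of the Ising perceptron. At $\kappa=0$, Ding and Sun [3] and Huang [4] proved matching bounds under numerical hypotheses. Shmalo [5] has given a computer-assisted verification of those hypotheses. Sharp threshold sequences were obtained by Xu [6] and by Nakajima and Sun [7]. These results locate the transition of $p_N$ from $0$ to $1$, whereas our question is the order of $\log p_N$ before that transition.

The closest work at negative margin is that of Li, Schramm and Zhou [8]. They used a weighted second moment to show that the capacity is asymptotic to $\log2/\Phi(\kappa)$ as $\kappa\to-\infty$. Montanari, Zhong and Zhou [9] had used such weights for the spherical model.

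The method originates in the work of Achlioptas and Peres [10] on random $k$-SAT. We borrow from them the exponential weight, its one-sided truncation, and the idea of retuning the weight for each overlap. Our contribution to this step is to prove that the method reaches $\alpha_b(\kappa)$ for every $\kappa<0$.

### 2.3 Lower tails in spin glasses

Averaging over many nearly orthogonal states improves Gaussian concentration. This idea appears in the work of Subag [11]. Huang and Sellke [12] showed that, for spherical spin glasses, the lower tail of the ground state has speed $\Omega(N^2)$ below the ground state energy of the model with its degree-one term removed. In our setting $\bar g$ plays the role of that term.

With hard constraints, concentration yields only approximate solutions. The speed $N\log N$ and its constant come from deciding when these can be repaired. To our knowledge, the transition at $\alpha_b(\kappa)$ has not been established before.

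## 3. Auxiliary results

### 3.1 Roadmap of the proof

Making $\bar g$ small has probability $e^{-O(N)}$ and forces the margins of every solution to have average close to zero. Above $\alpha_b$ such solutions typically do not exist, which gives Theorem 1.

Below $\alpha_b$ we find many nearly orthogonal solutions with probability bounded away from zero. This rests on Theorem 8, which is proved in Section 4. Section 5 raises that probability to $1-N^{-(1+o(1))N}$. The dominant obstruction is a pair of approximate linear relations among the patterns, each of probability about $N^{-N/2}$.

We write $A$ for the $M\times N$ matrix with rows $g^m/\sqrt N$, and call $\rho=\langle\sigma,\sigma'\rangle/N$ the overlap of $\sigma$ and $\sigma'$. Vector inequalities are coordinatewise. Positive constants $c,C$ do not depend on $N$, which is always taken large.

### 3.2 Properties of $K$

We use the classical facts
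$$
E'=Ed,\qquad d'(u)=E'(u)-1=-\operatorname{Var}(Z\mid Z\ge u)<0,\qquad 0<d(u)\le1/u\quad(u>0).
$$
Proofs are given in [1, Section 4.1 and Lemma 8].

**Lemma 6.** *Let $\kappa<0$ and $\lambda:=E(u_\kappa)$. Then $e^{K(\kappa)-\lambda z}\mathbf 1\{z\ge\kappa\}\phi(z)$ is a probability density with mean zero. Moreover $K'(\kappa)=\lambda$, and $K$ increases from $0$ to $\infty$ on $(-\infty,0)$.*

*Proof.* We have $\kappa+\lambda=u_\kappa$. Completing the square shows that the given function is the density of $Z-\lambda$ conditioned on $Z\ge u_\kappa$. Its mean is $E(u_\kappa)-\lambda=0$.

As functions of $u=u_\kappa$, the quantities $K$ and $\kappa$ have derivatives $E(1-E')$ and $1-E'$, so $K'(\kappa)=\lambda$. Clearly $K\to0$ as $u\to-\infty$. As $u\to\infty$, the difference $E^2-u^2$ stays bounded, so $K=\log(\sqrt{2\pi}E)-(E^2-u^2)/2\to\infty$. ∎

### 3.3 Centering the patterns

The vector $\bar g$ is independent of the centered patterns. For $\varepsilon>0$, let $\mathcal A_\varepsilon:=\{\|\bar g\|_\infty\le\varepsilon/\sqrt N\}$. Then
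$$
\mathbb P(\mathcal A_\varepsilon)=\mathbb P\big(|Z|\le\varepsilon\sqrt{M/N}\big)^N,
\qquad
\mathcal S^{(\kappa)}\subset\mathcal S_\circ^{(\kappa-\varepsilon)}\ \text{ on }\mathcal A_\varepsilon. \tag{1}
$$

**Lemma 7.** *If $\kappa<0$ and $\alpha>\alpha_b(\kappa)$, then $\mathbb P(\mathcal S_\circ^{(\kappa)}\ne\emptyset)\to0$.*

*Proof.* Fix $\sigma$. The vector $h=A\sigma$ is standard Gaussian, and $S=\sum_mh_m$ is independent of the event $\{\sigma\in\mathcal S_\circ^{(\kappa)}\}$. If this event holds and $S\ge0$, then $h\ge\kappa$. By Lemma 6,
$$
\mathbb P(\sigma\in\mathcal S_\circ^{(\kappa)})\,\mathbb P(0\le S\le1)\,e^{-\lambda}
\le\mathbb E\big[\mathbf 1\{h\ge\kappa\}e^{-\lambda S}\big]=e^{-MK(\kappa)} .
$$
Thus $\mathbb E|\mathcal S_\circ^{(\kappa)}|\le C\sqrt M\,2^Ne^{-MK(\kappa)}\to0$. ∎

### 3.4 Reduction of the second moment to a two-replica inequality

Let $(Z_1,Z_2)$ be jointly Gaussian, with standard normal marginals and correlation $\rho$. Define
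$$
\Psi_t(\rho):=\mathbb E\big[\mathbf 1\{Z_1,Z_2\ge\kappa\}e^{-t(Z_1+Z_2)}\big],
\qquad
I(\rho):=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho).
$$

**Theorem 8.** *For every $\kappa<0$ and $\rho\in[-1,1]$, there is $t\in[0,E(u_\kappa)]$ such that*
$$
2K(\kappa)+\log\Psi_t(\rho)\le K(\kappa)\,\frac{I(\rho)}{\log2}.
$$

**Lemma 9.** *Let $\kappa<0$ and $\vartheta:=\alpha/\alpha_b(\kappa)<1$. With probability at least $c$, the set $\mathcal S^{(\kappa)}$ supports a probability measure $\mu$ such that*
$$
\mathbb E_{\mu\otimes\mu}\exp\big((1-\vartheta)N\rho^2/4\big)\le C. \tag{2}
$$

*Proof assuming Theorem 8.* With $h$ and $S$ as above, put
$$
W(\sigma):=e^{MK(\kappa)-\lambda S}\,\mathbf 1\{h\ge\kappa,\ S\ge0\}.
$$
By Lemma 6 and the central limit theorem, $\mathbb EW(\sigma)\to1/2$. Since $S\ge0$ on the support of $W$, replacing $\lambda$ by any $t\le\lambda$ can only increase $W$. Theorem 8 therefore gives
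$$
\mathbb E\,W(\sigma)W(\sigma')\le e^{\vartheta NI(\rho)}.
$$
Set
$$
Y:=2^{-N}\sum_\sigma W(\sigma),\qquad
Y_2:=4^{-N}\sum_{\sigma,\sigma'}W(\sigma)W(\sigma')e^{(1-\vartheta)N\rho^2/4}\ \ge Y^2.
$$
For independent uniform $\sigma,\sigma'$, Chernoff's bound gives $\mathbb P(NI(\rho)\ge a)\le2e^{-a}$. Since $I(\rho)\ge\rho^2/2$, it follows that
$$
\mathbb EY_2\le\mathbb E\,e^{(1+\vartheta)NI(\rho)/2}\le C.
$$
By the Paley–Zygmund and Markov inequalities, with probability bounded away from zero we have both $Y\ge1/4$ and $Y_2\le C'$. On that event take $\mu$ proportional to $W$. ∎

## 4. The two-replica inequality

### 4.1 Preliminaries on $E$ and $d$

In this section and in the appendix, $e$ denotes $E'$, and exponentials are written $\exp$. Put
$$
s:=1-e,\qquad y:=d^2,\qquad V:=s/y,\qquad k:=e/s .
$$
Let $\mu_i$ be the moments of $Z-u$ conditioned on $Z\ge u$. The two Hankel determinants computed in [1, (26) and (27)] can be written as
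$$
\mu_1\mu_3-\mu_2^2=y-s>0,\qquad \det(\mu_{i+j})_{0\le i,j\le2}=2s^2-e(y-s)\ge0 .
$$
Differentiation gives
$$
e'=E(y-s)>0,\qquad V'=\frac{d\,\big(2s^2-e(y-s)\big)}{y^2}\ge0. \tag{3}
$$
So $e$, $V$ and $k$ are nondecreasing in $u$. Using $\log E$ as the variable in place of $u$, we have
$$
\frac{\partial d}{\partial\log E}=-\frac sd,
\qquad
\gamma:=\frac{\partial\log(s/d)}{\partial\log E}=\frac{V-e}{s}. \tag{4}
$$

We need the numerical value of $E$ at one point only, $u_0:=-0.7$. From $\phi(0.7)=0.3122\ldots$ and $\Phi(0.7)=0.7580\ldots$ we get $0.41<E(u_0)<0.413$. Hence
$$
\tfrac37<V(u_0)<0.45<e(u_0)<\tfrac6{13}. \tag{5}
$$
In particular, $k<6/7$ and $s>7/13$ on $(-\infty,u_0]$.

**Lemma 10.** *We have $\gamma\le0$ on $[u_0,\infty)$, and $\gamma\le\frac14(\frac67-k)$ on $(-\infty,u_0]$.*

*Proof.* At a zero of $V-e$, formula (3) gives $(V-e)'=de(2e-1)$. Since $V<e$ at $u_0$, there can be no first zero to the right of $u_0$ while $e<1/2$.

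Suppose $V>e$ at a point where $e>1/2$. The same formula shows that $V>e$ from then on, so $s/d$ is eventually increasing by (4). This contradicts $0<s/d<d\to0$, and proves the first claim.

For the second claim, we show that $V+\frac{15}{28}s<\frac34$ on $(-\infty,u_0]$. This holds at $u_0$, where $V<1-s$ and $s>7/13$. If it fails somewhere, consider the largest $u<u_0$ at which equality holds. Since $s$ decreases in $u$, the derivative of $V+\frac{15}{28}s$ with respect to $s$ is nonnegative there. By (3), that derivative is
$$
\frac Vs-\frac{2V^2}{e(1-V)}+\frac{15}{28}=\frac3{4s}-\frac{2V^2}{e(1-V)} .
$$
At this point we also have
$$
0<1-V=\tfrac14+\tfrac{15}{28}s\le s,\qquad 2V^2-\tfrac34e=2V^2-\tfrac75V+\tfrac3{10}>0.
$$
So the derivative is negative, a contradiction. Finally, $\gamma\le(\frac34-\frac{15}{28}s-e)/s=\frac14(\frac67-k)$. ∎

### 4.2 A comparison inequality for $E$

Fix $\rho\in(0,1)$ and define
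$$
\tau:=\sqrt{\frac{1-\rho}{1+\rho}},\qquad x:=1-\tau,\qquad D:=7-8x+6x^2,
$$
$$
b:=\frac{7x\tau}D,\qquad\omega:=\frac{6-x}D,\qquad j:=2-(1+b)(1+\tau^2).
$$
These do not depend on $u$, and they satisfy
$$
D=7(1-x\tau)-x(1+x),\qquad(1+b)\tau=1-\omega x^2. \tag{6}
$$
The following elementary estimates are checked in the appendix.

**Lemma 11.**

*(a) $0\le j\le I(\rho)/\log2$.*

*(b) If $e\ge0.45$ and $V\ge3/7$, then*
$$
\frac{\tau^2(1+x)}2+\frac{1+x}{V(D+7ex\tau)}\le(1-x\tau)\,\omega .
$$

*(c) If $0\le k\le6/7$, $r>0$ and $Q:=\big(8-6x+k(1+x)\big)/7$, then*
$$
\big(Q-\omega(1-xQ)r\big)\Big(r+\frac{2x}3\Big)\le\frac12\Big(\frac{11}{14}+\frac k4\Big).
$$

Functions written without an argument are evaluated at $u$.

**Lemma 12.** *For every $u\in\mathbb R$,*
$$
E\big(\tau(u+bE)\big)\ge\Big((1+b)\tau+\frac{by}{\tau(1+be)}\Big)E .
$$

*Proof.* Put $m:=7/(D+7ex\tau)$ and $\zeta:=xym-\omega x^2$. By (6), the right-hand side is $(1+\zeta)E>0$. Let $w:=\tau(u+bE)$, and define $\hat u$ by $E(\hat u)=(1+\zeta)E$. We must show $w\ge\hat u$. Since $w\ge\min\{u,0\}$, we may assume $\hat u>\min\{u,0\}$.

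Using $u=E-d$, $\hat u=(1+\zeta)E-d(\hat u)$ and (6), we find
$$
w-\hat u=d(\hat u)-d\,\big(1-x(1-me)\big)=d(\hat u)-d\,(1-VT), \tag{7}
$$
where
$$
T:=xym\Big(1-x\tau-\frac{x(1+x)}{7s}\Big).
$$

*Case 1: $u\ge u_0$.* Then $\hat u\geq u_0$ as well. By (4) and Lemma 10, $d$ is a convex function of $\log E$ on this range. Hence
$$
d(\hat u)\ge d\,\big(1-V\log(1+\zeta)\big).
$$
Put $a:=x\tau\le\min\{x,1/4\}$. By (3) and (5), Lemma 11(b) applies, and it gives
$$
T=(1-a)(\zeta+\omega x^2)-\frac{x^2(1+x)}{V(D+7ex\tau)}\ge(1-a)\zeta+\frac{a^2(1+x)}2 .
$$
On the other hand, maximizing over $\zeta>-1$,
$$
\log(1+\zeta)-(1-a)\zeta\le-a-\log(1-a)\le\frac{a^2}2+\frac{a^3}{3(1-a)}\le\frac{a^2(1+x)}2 .
$$
So $\log(1+\zeta)\le T$, and (7) is nonnegative.

*Case 2: $u<u_0$.* Then $\hat u>u$, so $\zeta>0$. Put $\bar\gamma:=\frac14(\frac67-k(u))\in(0,1)$. Lemma 10 and the monotonicity of $k$ give $\gamma\le\bar\gamma$ on $[u,\infty)$. Integrating (4), we obtain
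$$
d(\hat u)\ge d\,(1-V\Lambda),\qquad\Lambda:=\int_1^{1+\zeta}z^{\bar\gamma-1}\,dz .
$$
The inequalities $z^{\bar\gamma-1}\le\bar\gamma+(1-\bar\gamma)/z$ and $\log(1+\zeta)\le\zeta(6+\zeta)/(6+4\zeta)$ yield
$$
\Lambda\le\zeta-\frac{(1-\bar\gamma)\zeta^2}{2(1+2\zeta/3)} .
$$
Since $1/s=1+k$, we have $T=(1-xQ)(\zeta+\omega x^2)$. Now apply Lemma 11(c) with $r=x/\zeta$, noting that $1-\bar\gamma=\frac{11}{14}+\frac k4$:
$$
\zeta-T=x\zeta\big(Q-\omega(1-xQ)r\big)\le\frac{(1-\bar\gamma)\zeta^2}{2(1+2\zeta/3)} .
$$
So $\Lambda\le T$, and again (7) is nonnegative. ∎

### 4.3 Completion of the proof of Theorem 8

For $\rho=0$ take $t=E(u_\kappa)$, and for $\rho=1$ take $t=E(u_\kappa)/2$. Both choices give equality. By the Hermite expansion, $\Psi_t$ is a power series in $\rho$ with nonnegative coefficients, so $\Psi_t(\rho)\le\Psi_t(|\rho|)$. It remains to treat $\rho\in(0,1)$.

We let the margin $\kappa=-d(u)$ vary with $u\in\mathbb R$, and regard $K$ as a function of $u$. Choose
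$$
t:=(1-j/2)E\in[0,E],\qquad v:=\kappa+(1+\rho)t=u+bE,
$$
and put
$$
P(u):=\mathbb P(Z_1,Z_2\ge v),\qquad B(u):=\exp\big(-(1+\rho)t^2-(2-j)K\big).
$$
A Gaussian shift gives $\Psi_t(\rho)=\exp((1+\rho)t^2)P(u)$. By Lemma 11(a), it is enough to prove $P\le B$.

We have $v'=1+be$ and $\partial_uK=Es$. Hence $B'=-2tv'B$, and
$$
(B-P)'=2v'\big(\phi(v)\overline\Phi(\tau v)-tB\big).
$$
Moreover, by Lemma 12,
$$
\begin{aligned}
\partial_u\log\frac{\phi(v)\overline\Phi(\tau v)}{tB}
&=v'\big(2t-v-\tau E(\tau v)\big)-d\\
&=v'\tau\Big[\Big((1+b)\tau+\frac{by}{\tau(1+be)}\Big)E-E(\tau v)\Big]\le0 .
\end{aligned}
$$
So $(B-P)'$ can change sign only from positive to negative. Both $B$ and $P$ tend to $1$ as $u\to-\infty$, and to $0$ as $u\to\infty$. Therefore $B-P\ge0$. ∎

## 5. Feasibility with superexponentially small error

**Theorem 13.** *Let $\kappa<\kappa'<0$ and $\vartheta:=\alpha/\alpha_b(\kappa')<1$. With probability at least $1-(\log N)^{CN}N^{-N}$, the set $\mathcal S^{(\kappa)}$ contains $\lfloor e^{(1-\vartheta)N/40}\rfloor$ points with pairwise overlaps at most $2/3$.*

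Throughout this section, $\ell:=\log N$ and $\delta:=\min\{1,(\kappa'-\kappa)/4\}$. For a vector $v$ and a set of indices $J$, we write $v_J$ for $v$ with the coordinates outside $J$ set to zero.

### 5.1 Comparison with a typical matrix

**Lemma 14.** *With probability at least $1-e^{-N\ell^2/3}$, we can write $A=A^0+\Delta$, where*
$$
\|\Delta\|_F\le\ell,\qquad\|A^0\|_{\rm op}\le2+\sqrt\alpha,\qquad\max_{m,i}|A^0_{mi}|\le\ell/\sqrt N,
$$
*and $\{\sigma:A^0\sigma\ge\kappa'\}$ supports a probability measure $\mu$ satisfying (2).*

*Proof.* The matrices $A^0$ with these properties form a closed set. By Lemma 9 and standard bounds for Gaussian matrices, $A$ lies in this set with probability at least $c$. By Gaussian isoperimetry, the Frobenius distance from $A$ to the set exceeds $\ell$ with probability at most $\overline\Phi(\Phi^{-1}(c)+\ell\sqrt N)$. ∎

On this event $\|A\|_{\rm op}\le2\ell$. Also, (2) shows that $\Gamma:=\mathbb E_\mu[\sigma\sigma^\top]$ satisfies $\|\Gamma\|_F^2=N^2\mathbb E_{\mu\otimes\mu}\rho^2\le CN$. So, simultaneously for all matrices $B$ with $N$ columns,
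$$
\mathbb E_\mu\|B\sigma\|_2^2=\operatorname{tr}(B^\top B\,\Gamma)\le C\sqrt N\,\|B\|_{\rm op}\|B\|_F. \tag{8}
$$

### 5.2 Approximate linear relations among the patterns

Define
$$
\mathcal U:=\big\{u\in\mathbb R^M:\ \|u\|_1\le1,\ \ \|(A^\top u)_{J^c}\|_1\le\ell^5\text{ for some }J\text{ with }|J|\le\sqrt N\big\}.
$$
This set is compact and symmetric, and it contains a neighborhood of $0$. Write $\|z\|_{\mathcal U}:=\max_{u\in\mathcal U}|\langle u,z\rangle|$.

Choose $u_1,\dots,u_{21}\in\mathcal U$ successively, each as far as possible in Euclidean distance from the span of its predecessors. Let $r_1\ge\dots\ge r_{21}>0$ be these distances, and let $n_1,\dots,n_{21}$ be the Gram–Schmidt basis.

Every $u\in\mathcal U$ satisfies $|\langle n_i,u\rangle|\le r_i$. Hence the matrix $(\langle n_i,u_j\rangle/r_i)_{i,j}$ is upper triangular, with unit diagonal and entries in $[-1,1]$. Its inverse is therefore bounded by an absolute constant. This has two consequences. First, for $k\le21$, the least singular value of the matrix $(u_1,\dots,u_k)$ is at least $cr_k$. Second, every $u\in\mathcal U$ is within distance $r_{21}$ of a combination of $u_1,\dots,u_{20}$ with bounded coefficients, so
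$$
\|z\|_{\mathcal U}\le C\max_{j\le20}|\langle u_j,z\rangle|+r_{21}\|z\|_2. \tag{9}
$$

**Lemma 15.** *Outside an event of probability at most $\ell^{CN}N^{-N}$, the bound $\|A\|_{\rm op}\le2\ell$ implies $r_2\le\ell^{-2}$ and $r_{21}\le N^{-0.45}$.*

*Proof.* Let $(k,\eta)$ be $(2,\ell^{-2})$ or $(21,N^{-0.45})$. Suppose that $\|A\|_{\rm op}\le2\ell$ and $r_k>\eta$.

Round the coordinates of $u_j$ toward zero to multiples of $1/N$, obtaining $u'_j$. There are at most $2^M\binom{M+N}M\le e^{CN}$ possibilities for each $u'_j$. The rounding error has $\ell^1$ norm at most $1$ and supremum norm at most $1/N$. Thus $\|u_j-u'_j\|_2\le N^{-1/2}$ and $\|A^\top(u_j-u'_j)\|_1\le2\ell$.

It follows that $(u'_1,\dots,u'_k)$ has least singular value at least $c\eta$. Moreover, there is a set of $n:=N-k\lfloor\sqrt N\rfloor$ coordinates on which every $A^\top u'_j$, $j\le k$, has $\ell^1$ norm at most $2\ell^5$.

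Fix such vectors $u_j'$ and such a set of coordinates. The $kn$ entries in question are jointly Gaussian, with density at most $(C\sqrt N/\eta)^{kn}$. They must lie in a set of volume $\big((4\ell^5)^n/n!\big)^k$. A union bound over all choices gives probability at most
$$
e^{CN}\Big(\frac{C\ell^5}{\eta\sqrt N}\Big)^{kn}.
$$
For both values of $(k,\eta)$, this is at most $\ell^{CN}N^{-N}$. ∎

### 5.3 Repairing an approximate solution

From now on, fix $A$ satisfying the conclusions of Lemmas 14 and 15. The next step combines convex duality with standard randomized rounding.

**Lemma 16.** *Let $\sigma'\in\{-1,1\}^N$ satisfy $A\sigma'=h+z$, where $h\ge\kappa'-\delta$ and $\|z\|_{\mathcal U}\le\delta$. Then some point of $\mathcal S^{(\kappa)}$ differs from $\sigma'$ in at most $4N\ell^{-5}$ coordinates.*

*Proof.* Put $\theta:=\ell^{-5}$. Let $J$ be the set of columns in which $\Delta$ has an entry of modulus greater than $\ell^{-2}$. Then $|J|\le\ell^6\le\sqrt N$, and $|A_{mi}|\le2\ell^{-2}$ for $i\notin J$.

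The symmetric convex body
$$
\mathcal K:=[-1,1]^M+\{\theta Ay:\ y\in[-1,1]^N,\ y_J=0\}
$$
has support function $\|u\|_1+\theta\|(A^\top u)_{J^c}\|_1$. Any $u$ at which this function equals $1$ belongs to $\mathcal U$. Hence $z\in\delta\mathcal K$, and there is $y\in[-1,1]^N$ with $y_J=0$ and $\|z+\theta Ay\|_\infty\le\delta$.

Set $x:=(1-\theta)(\sigma'+\theta y)+\theta\sigma'_J$. Then $x_i=\sigma'_i$ on $J$, and $1-2\theta\le\sigma_i'x_i\le1$ for all $i$. Since $\kappa'<0$ and $\theta\|A\sigma'_J\|_2\le2/\ell$,
$$
Ax=(1-\theta)(h+z+\theta Ay)+\theta A\sigma'_J\ge\kappa'-3\delta .
$$

Draw independent signs $\sigma''_i$ with means $x_i$. Each coordinate of $A(\sigma''-x)$ is a sum of independent centered terms bounded by $4\ell^{-2}$. Its variance is at most $4\theta\|A\|_{\rm op}^2\le16\ell^{-3}$. Bernstein's inequality gives $\|A(\sigma''-x)\|_\infty\le\delta$ with probability at least $1-2Me^{-c\ell^2}$.

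By Markov's inequality, $\sigma''$ differs from $\sigma'$ in at most $4\theta N$ coordinates with probability at least $3/4$. Any $\sigma''$ with both properties proves the lemma. ∎

### 5.4 Completion of the proof of Theorem 13

*Step 1: exceptional rows and columns.* Let $R$ be the set of $m$ such that $|(u_j)_m|>N^{-0.6}$ for some $j\le20$. For each $j\le20$, take a set $J_j$ witnessing $u_j\in\mathcal U$. Let $H$ consist of the sets $J_j$ together with all $i$ such that $|(A^\top u_j)_i|>\ell^5N^{-0.6}$ for some $j\le 20$. Then $|R|,|H|\le40N^{0.6}$. Using $\|v\|_2^2\le\|v\|_1\|v\|_\infty$, we get
$$
\|(u_j)_{R^c}\|_2\le N^{-0.3},\qquad\|(A^\top u_j)_{H^c}\|_2\le\ell^5N^{-0.3}\qquad(j\le20). \tag{10}
$$

*Step 2: the spins outside $H$.* For $\sigma$ in the support of $\mu$, put
$$
z^1(\sigma):=A\sigma_{H^c}-(A^0\sigma)_{R^c}=\Delta\sigma-A\sigma_H+(A^0\sigma)_R .
$$
The second expression and (8) give
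$$
\mathbb E_\mu\|z^1\|_2^2\le C\big(\ell^2\sqrt N+\ell^2|H|+\sqrt{N|R|}\big)\le CN^{0.8}.
$$
The first expression gives
$$
\langle u_j,z^1\rangle=\big\langle(A^\top u_j)_{H^c}-(A^0)^\top(u_j)_{R^c},\ \sigma\big\rangle.
$$
By (8) and (10), $\mathbb E_\mu\langle u_j,z^1\rangle^2\le C\ell^{10}N^{-0.1}$. Now (9) and the bound $r_{21}\le N^{-0.45}$ yield $\mathbb E_\mu\|z^1\|_{\mathcal U}^2\le C\ell^{10}N^{-0.1}$. Hence the set
$$
\Sigma:=\{\sigma\in\operatorname{supp}\mu:\ \|z^1(\sigma)\|_{\mathcal U}\le\delta/2\}
$$
has $\mu(\Sigma)\ge1/2$.

*Step 3: the spins in $H$.* Let $\xi$ have independent uniform signs on $H$ and vanish elsewhere. By Hoeffding's inequality, $\|A^0\xi\|_\infty\le\delta$ with probability $1-o(1)$. Since $\mathbb E\|\Delta\xi\|_2^2\le\ell^2$, we have $\|\Delta\xi\|_2\le2\ell$ with probability at least $3/4$. Fix $\xi$ with both properties.

Choose $n\in\{n_1,-n_1\}$ whose positive part satisfies $\|n_+\|_2^2\ge1/2$. Replacing $\xi$ by $-\xi$ if necessary, we may assume $t:=\langle n,\Delta\xi\rangle\ge0$. Put
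$$
z^2:=\Delta\xi-t\,\frac{n_+}{\|n_+\|_2^2}.
$$
This vector is orthogonal to $u_1$ and has Euclidean norm at most $5\ell$. Every point of $\mathcal U$ is within distance $r_2$ of the line through $u_1$. Therefore $\|z^2\|_{\mathcal U}\le5\ell r_2\le5/\ell\le\delta/2$.

*Step 4: conclusion.* For $\sigma\in\Sigma$, the sign vector $\sigma':=\sigma_{H^c}+\xi$ satisfies $A\sigma'=h+z^1(\sigma)+z^2$, where
$$
h:=(A^0\sigma)_{R^c}+A^0\xi+t\,\frac{n_+}{\|n_+\|_2^2}\ \ge\ \kappa'-\delta .
$$
On the rows in $R$, this inequality uses $\kappa'<0$. By Lemma 16, every $\sigma\in\Sigma$ is within Hamming distance $|H|+4N\ell^{-5}=o(N)$ of $\mathcal S^{(\kappa)}$.

By (2), two independent samples from $\mu(\cdot\mid\Sigma)$ have overlap greater than $1/2$ with probability at most $Ce^{-(1-\vartheta)N/16}$. A union bound shows that $\Sigma$ contains $\lfloor e^{(1-\vartheta)N/40}\rfloor$ points with pairwise overlaps at most $1/2$. Their nearest points in $\mathcal S^{(\kappa)}$ have pairwise overlaps at most $1/2+o(1)\le2/3$. ∎

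## 6. Proofs of Theorems 1, 2, 3 and Corollary 4

*Proof of Theorem 1.* Let $\varepsilon>0$ satisfy $\kappa_\alpha<\kappa-\varepsilon<0$. Then $\alpha>\alpha_b(\kappa-\varepsilon)$. By (1), independence and Lemma 7,
$$
p_N(\alpha,\kappa)\ge\mathbb P(\mathcal A_\varepsilon)\,\mathbb P(\mathcal S_\circ^{(\kappa-\varepsilon)}=\emptyset)=(1-o(1))\,\mathbb P\big(|Z|\le\varepsilon\sqrt{M/N}\big)^N.
$$
Let $N\to\infty$, and then let $\varepsilon\uparrow\kappa-\kappa_\alpha$. ∎

*Proof of Theorem 2.* By continuity, there is $\kappa'\in(\kappa,0)$ with $\alpha<\alpha_b(\kappa')$. Theorem 13 then gives the upper bound.

For the lower bound, put $a:=g^1+g^2$ and $a':=g^3+g^4$. Consider the event
$$
a_1\ge(2|\kappa|+2)\sqrt N,\qquad a'_1\le-(2|\kappa|+2)\sqrt N,\qquad|a_i|,|a'_i|\le N^{-1/2}\quad(i\ge2).
$$
Its probability is at least $e^{-CN}(c/\sqrt N)^{2(N-1)}\ge e^{-C'N}N^{-N}$. On this event, for every $\sigma$, one of $\langle a,\sigma\rangle$ and $\langle a',\sigma\rangle$ is at most $(2\kappa-1)\sqrt N$, according to the sign of $\sigma_1$. So one of the first four constraints is violated. ∎

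*Proof of Theorem 3.* The lower bound is Theorem 1. Since $p_N$ is nondecreasing in $\alpha$, it suffices to prove the upper bound at $\alpha_1:=\alpha_b(\kappa-\varepsilon)$ for one small $\varepsilon\in(0,1)$.

Apply Theorem 13 at density $\alpha_1$, with the margins $\kappa-3\varepsilon<\kappa-2\varepsilon$. By Lemma 6,
$$
1-\vartheta=1-\frac{K(\kappa-2\varepsilon)}{K(\kappa-\varepsilon)}\ge c_\kappa\varepsilon,
$$
where $c_\kappa>0$ does not depend on $\varepsilon$. Let $\mathcal B$ be the event that $\mathcal S_\circ^{(\kappa-4\varepsilon)}$ contains $\lfloor e^{(1-\vartheta)N/40}\rfloor$ points with pairwise overlaps at most $2/3$. By (1) and independence,
$$
\mathbb P(\mathcal B^c)\,\mathbb P(\mathcal A_\varepsilon)\le(\log N)^{CN}N^{-N}.
$$
Hence $\mathbb P(\mathcal B^c)\le e^{-N}$ for large $N$.

Condition on centered patterns in $\mathcal B$, and let $\sigma$ range over such a family of points. The Gaussian variables $X_\sigma:=\langle\bar g,\sigma\rangle/\sqrt N$ have variance $1/M$, and $\mathbb E(X_\sigma-X_{\sigma'})^2\ge2/(3M)$ for $\sigma\ne\sigma'$. Sudakov's minoration gives $\mathbb E\max_\sigma X_\sigma\ge c'_\kappa\sqrt\varepsilon$, which exceeds $5\varepsilon$ if $\varepsilon$ is small.

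By Gaussian concentration, $\max_\sigma X_\sigma\ge4\varepsilon$ except with probability at most $e^{-M\varepsilon^2/2}$. In that case the maximizer belongs to $\mathcal S^{(\kappa)}$. ∎

*Proof of Corollary 4.* Lemma 7 covers $\alpha>\alpha_b(\kappa)$. If $\alpha<\alpha_b(\kappa)$, choose $\varepsilon>0$ with $\kappa+\varepsilon<0$ and $\alpha<\alpha_b(\kappa+\varepsilon)$. By (1) and Theorem 2,
$$
\mathbb P(\mathcal S_\circ^{(\kappa)}=\emptyset)\le\frac{p_N(\alpha,\kappa+\varepsilon)}{\mathbb P(\mathcal A_\varepsilon)}\to0. \qquad ∎
$$

## Appendix: Proof of Lemma 11

### A.1 Part (a)

In terms of $\tau$, we have $D=5-4\tau+6\tau^2$ and $j=x^2(5-\tau+\tau^2)/D\ge0$. Put
$$
J(\rho):=\tfrac47\big(1-\sqrt{1-\rho^2}\big)+\tfrac37\rho^2=\frac{x^2(7+6\tau+7\tau^2)}{7(1+\tau^2)^2}.
$$
Expanding gives
$$
J(\rho)-j=\frac{x^3\tau\,(9-15\tau+7\tau^2+7\tau^4)}{7(1+\tau^2)^2D}\ge0,
$$
because $9-15\tau+7\tau^2$ has negative discriminant.

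It remains to show $J\le I/\log2$. We use
$$
I(\rho)=\sum_{n\ge1}\frac{\rho^{2n}}{2n(2n-1)},\qquad1-\sqrt{1-\rho^2}=\sum_{n\ge1}\binom{2n}n\frac{4^{-n}\rho^{2n}}{2n-1},
$$
and write $I/\log2-J=\sum_{n\ge1}c_n\rho^{2n}$. Then $c_1=1/(2\log2)-5/7>0$. For $n\ge2$, the coefficient $c_n$ has the sign of
$$
1-\tfrac87(\log2)\,n\binom{2n}n4^{-n},
$$
which decreases to $-\infty$. So there is $n_0$ with $c_n>0$ for $n\le n_0$ and $c_n\le0$ for $n>n_0$. Evaluating at $\rho=1$ gives $\sum_nc_n=0$. Therefore $\sum_nc_n\rho^{2n}\ge\rho^{2n_0}\sum_nc_n=0$.

### A.2 Part (b)

Both quadratics on the right below have negative discriminant:
$$
(1+2x)(D+3.15\,x\tau)-7(1+x)=x\,(2.15-6.85x+5.7x^2),\qquad3D-20\tau=1-4x+18x^2 .
$$
Under the hypotheses of (b), it follows that
$$
\frac{1+x}{V(D+7ex\tau)}\le\frac{1+2x}3=1-\frac{2\tau}3,\qquad\frac\tau D\le\frac3{20}.
$$
Also $(1-x\tau)\omega=1-\tau^2(1+x)/D$. After dividing by $\tau$, it is thus enough to check
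$$
\frac{1-x^2}2+\frac{3(1+x)}{20}\le\frac23 .
$$
The left-hand side is largest at $x=3/20$, where it equals $0.66125$.

### A.3 Part (c)

Since $7D-3(6-x)(1+x)=31-71x+45x^2>0$, we have
$$
\omega(1-xQ)=\frac{6-x}7\Big(1-\frac{kx(1+x)}D\Big)\ \ge\ \Omega:=\frac{6-x-\frac73kx}7>0 .
$$
So it suffices to prove (c) with $\Omega$ in place of $\omega(1-xQ)$. The resulting inequality is affine in $k$, and we only need to check $k=0$ and $k=6/7$. Maximizing over $r$ gives
$$
(Q-\Omega r)\Big(r+\frac{2x}3\Big)\le\frac{Y^2}{4\Omega},\qquad Y:=Q+\frac{2x\Omega}3>0.
$$

For $k=0$ we need $(7Y)^2\le11(6-x)$. Here $7Y\le8-2x$, and
$$
11(6-x)-(8-2x)^2=2+21x-4x^2>0.
$$

For $k=6/7$ we need $(49Y)^2\le2058(2-x)$. Here $49Y=62-8x-14x^2$, and
$$
2058(2-x)-(49Y)^2=272-1066x+1672x^2-224x^3-196x^4\ge272-1066x+1252x^2 .
$$
The last quadratic is positive because $1066^2<4\cdot272\cdot1252$. ∎
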